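# The Minimum Number of Phase-Retrieval Vectors in Dimension $2^k n_0+1$ for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_{\mathbb C}(d)$ be the smallest number of vectors whose intensity measurements determine every vector of $\mathbb C^d$ up to a global phase. Fix a positive integer $n_0$ with $\alpha\ge2$ ones in its binary expansion, and let $d=2^kn_0+1$. We prove that, for all $k$ sufficiently large in terms of $n_0$, the number $m_{\mathbb C}(d)$ equals $4d-2\alpha-1$ if $\alpha\equiv1,2\pmod 4$, equals $4d-2\alpha$ if $\alpha\equiv3\pmod 4$, and equals $4d-2\alpha+1$ if $\alpha\equiv0\pmod 4$. The lower bound is an index computation on a Grassmannian. The main part is the upper bound. We reduce the problem to linear equations on pairs of real polynomials, show with the Bredon–Landweber theorem that the solutions can be removed by a homotopy, and then realize that homotopy by vector measurements in a larger dimension. The frames are not explicit, and we give no numerical bound on $k$.

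## 1 Introduction

Vectors $a_1,\dots,a_m\in\mathbb C^d$ *do phase retrieval* when the numbers

$$|a_1^*x|^2,\ \dots,\ |a_m^*x|^2$$

determine each $x\in\mathbb C^d$ up to a scalar of modulus one. Write $m_{\mathbb C}(d)$ for the smallest possible $m$, and $\alpha(n)$ for the number of ones in the binary expansion of $n$.

Conca, Edidin, Hering, and Vinzant proved that $4d-4$ generic vectors suffice, and that this number is minimal when $\alpha(d-1)=1$ [4]. Heinosaari, Mazzarella, and Wolf derived lower bounds from Mayer's nonembedding theorem [8, 15]. In the form given by Wang and Xu [19, Theorem 5.2], for $d>4$ and $\alpha=\alpha(d-1)$,

$$m_{\mathbb C}(d)\ge 4d-2\alpha-2+\epsilon. \tag{1.1}$$

Here $\epsilon=1$ if $d$ is odd and $\alpha\equiv2\pmod4$, $\epsilon=2$ if $d$ is odd and $\alpha\equiv3\pmod 4$, and $\epsilon=0$ otherwise. If arbitrary Hermitian forms are allowed as measurements, Milgram's bilinear maps show that $4d-3-\alpha$ suffice, and one fewer for even $d$ [8, 16, 19]. Those forms need not have rank one.

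For vectors, the literature known to us goes below $4d-4$ in two dimensions. Vinzant found eleven vectors in $\mathbb C^4$ [18], and M. Kim found nineteen in $\mathbb C^6$ [11]. The draft [10] and the subsequent paper of Huang and J. Kim [9] exclude ten vectors in $\mathbb C^4$, so that $m_{\mathbb C}(4)=11$. Li showed that $4d-5$ Gaussian vectors do phase retrieval with probability tending to zero [14]. Frick recently used polynomials to construct positive definite measurements for the real problem [6].

We determine the minimum exactly in infinitely many dimensions for each value of $\alpha\ge 2$.

**Theorem 1.1.** *Let $n_0$ be a positive integer with $\alpha=\alpha(n_0)\ge2$. There is an integer $k_0$, depending on $n_0$, such that for all $k\ge k_0$ and $d=2^kn_0+1$,*

$$m_{\mathbb C}(d)=\begin{cases}4d-2\alpha-1,&\alpha\equiv1,2\pmod4,\\ 4d-2\alpha,&\alpha\equiv3\pmod 4,\\ 4d-2\alpha+1,&\alpha\equiv0\pmod4.\end{cases}$$

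**Corollary 1.2.** *For every constant $c$, the dimensions $d$ with $m_{\mathbb C}(d)\le4d-\alpha(d-1)-c$ have positive lower density.*

For example, for large $k$ the minimum is $4d-7$ when $d=15\cdot2^k+1$, and $4d-11$ when $d=31\cdot2^k+1$. The theorem shows that the coefficient $2$ of $\alpha$ in (1.1) is optimal. For $\alpha\ge5$ its value is below even Milgram's count for arbitrary Hermitian forms. It gives no exact value for even $d$ or for small $k$.

For $\alpha\equiv2,3\pmod4$ the lower bound is already contained in (1.1). We prove it in all four classes by Mayer's method, together with the hyperplane section of [10, Lemma 4.1] and [9]. The upper bound is the main contribution. It starts from polynomial signals measured along curves, as in Bodmann and Hammen [2], and uses limits of spans of rank-one forms, as in the theory of border rank.

Section 3 proves the lower bound. Section 4 reduces the upper bound to a real linear problem, Section 5 solves that problem up to homotopy, and Section 6 turns the homotopy into linear equations.

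## 2 The kernel criterion and the two-adic count

We use the following standard test [1, Lemma 9].

**Lemma 2.1** (Kernel criterion). *Vectors $a_1,\dots,a_m$ do phase retrieval exactly when no nonzero Hermitian matrix $K$ of rank at most two satisfies $a_j^*Ka_j=0$ for all $j$.*

For $N\ge1$ put

$$\varphi(N)=\lfloor N/2\rfloor+\begin{cases}2,&N\equiv3,4,5\pmod 8,\\1,&\text{otherwise.}\end{cases}$$

The first values are $1,2,3,4,4,4,4,5$, and $\varphi(N+8)=\varphi(N)+4$. For $\alpha\ge2$, let $N_\alpha$ be the largest $N$ with $\varphi(N)\le\alpha-1$. Then $N_\alpha$ is $2\alpha-3$, $2\alpha-4$, or $2\alpha-5$ in the three cases of Theorem 1.1. With $n=d-1$, the theorem therefore asserts that

$$m_{\mathbb C}(n+1)=4n-N_\alpha. \tag{2.1}$$

Both bounds involve the same integer. For even $n$, let

$$\mu(n)=\binom{n-1}{n/2}=\frac12\binom n{n/2}.$$

By Kummer's theorem, $\mu(n)$ is $2^{\alpha(n)-1}$ times an odd number.

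## 3 Parseval normalization and the Grassmannian obstruction

**Proposition 3.1.** *Fix $N\ge1$, and let $n$ be divisible by a power of two that is sufficiently large in terms of $N$. If $4n-N$ vectors do phase retrieval in $\mathbb C^{n+1}$, then $\varphi(N)\le\alpha(n)-1$.*

We may assume that $n$ is even and $n>N$. Put $m=4n-N$. A phase-retrieving family spans, so an invertible change of variables turns it into a phase-retrieving family $b_1,\dots,b_m$ with $\sum_j b_jb_j^*=I$.

Let $X$ be the Grassmannian of complex two-planes in $\mathbb C^{n+1}$. Its real dimension is $4n-4\equiv4\pmod8$. Let $U$ be the tautological bundle, and let $x_1,x_2$ be the Chern roots of $U^*$. Let $V$ be the real rank-three bundle of traceless Hermitian operators on $U$. It has the single Pontryagin root $x_1-x_2$, and $w_2(V)=x_1+x_2=w_2(X)$ because $n+1$ is odd.

**Lemma 3.2** (Hyperplane section). *There is an oriented bundle $E$ of rank $e=4n-4-N$ with $V\oplus E$ trivial. If $b_j\neq0$, then $E$ has a nowhere-zero section over the Grassmannian $X'$ of planes in $b_j^\perp$.*

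*Proof.* Extend operators on $U$ by zero. By Lemma 2.1, the map $K\mapsto(b_i^*Kb_i)_i$ embeds $V$ in the trivial bundle with fiber $\{y\in\mathbb R^m:\sum y_i=0\}$. Let $E$ be the orthogonal complement. It is orientable since $X$ is simply connected. Over $X'$, the $j$th coordinate vanishes on $V$. Hence the $j$th standard basis vector minus $\frac1m(1,\dots,1)$ is a section of $E$ there. $\square$

Put $A(x)=(x/2)/\sinh(x/2)$. The relation $TX\oplus(U^*\otimes U)\cong(U^*)^{n+1}$ gives

$$\hat A(X)=A(x_1)^{n+1}A(x_2)^{n+1}A(x_1-x_2)^{-2}.$$

**Lemma 3.3.** *We have*

$$\int_X\frac{\hat A(X)}{\cosh((x_1-x_2)/2)}=2^{2-2n}\mu(n).$$

*Proof.* For a symmetric series $f$, the integral $\int_Xf$ is the coefficient of $x_1^nx_2^n$ in $-\frac12(x_1-x_2)^2f$. Write this coefficient as a residue and substitute $t_i=\tanh(x_i/2)$. With $h=n/2$, the integral becomes

$$-2^{1-2n}\,[t_1^nt_2^n]\ \frac{(t_1-t_2)^2}{1-t_1t_2}\,(1-t_1^2)^{h-1}(1-t_2^2)^{h-1}.$$

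Put $c_i=(-1)^i\binom{h-1}i$. The indicated coefficient is

$$2\sum_ic_{i-1}c_i-2\sum_ic_i^2=-2\binom{2h-2}{h}-2\binom{2h-2}{h-1}=-2\mu(n).\qquad\square$$

*Proof of Proposition 3.1.* We use Mayer's integrality theorem [15] in the following form. Let $X$ be closed and oriented of dimension $4$ modulo $8$. Let $E$ be an oriented bundle of rank $e$ with $w_2(E)=w_2(X)$, Pontryagin roots $y_i$, and Euler class $\chi(E)$. Put $\mathcal C(E)=\prod_i\cosh(y_i/2)$. Then

$$2^{(e-1)/2}\int_X\hat A(X)\,\mathcal C(E)\qquad(e\text{ odd}),$$

$$2^{e/2-1}\int_X\hat A(X)\,\mathcal C(E)\pm\frac12\int_X\hat A(X)\hat A(E)^{-1}\chi(E)\qquad(e\text{ even})$$

are integers, and they are even if $e\equiv0,\pm1\pmod8$. These numbers are indices of the Dirac operator twisted by the spinors or half-spinors of $E$. In the three stated classes the operator is quaternionic.

For our bundle, $\mathcal C(E)=\mathcal C(V)^{-1}$. By Lemma 3.3, the first term equals $2^{-\lfloor N/2\rfloor-1}\mu(n)$ for either parity of $N$. Also, $e\equiv0,\pm1\pmod 8$ exactly when $N\equiv3,4,5\pmod 8$.

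It remains to control the Euler term for even $N$. The planes containing $b_j$ form a copy of $\mathbb{CP}^{n-1}$, whose complement deformation retracts onto $X'$. By Lemma 3.2, $\chi(E)$ vanishes on $X'$. It is therefore the Gysin image of $c\,x^{n-1-N/2}$, where $c\in\mathbb Z$ and $x$ generates $H^2(\mathbb{CP}^{n-1})$. On this subspace $(x_1,x_2)=(0,x)$, so $\hat A(X)\hat A(E)^{-1}$ restricts to $A(x)^n$. Hence

$$\int_X\hat A(X)\hat A(E)^{-1}\chi(E)=\pm c\,[x^{N/2}]A(x)^n.$$

For fixed $N$, the last coefficient is a rational polynomial in $n$ without constant term. Its two-adic valuation is at least two once $n$ is divisible by a large enough power of two. The integrality theorem now shows that $2^{\varphi(N)}$ divides $\mu(n)$. $\square$

## 4 Admissible maps and their realization by vectors

Let $P_n$ be the space of real polynomials of degree at most $n$, with the coefficient inner product. Let $\mathcal A_n$ be the space of real antisymmetric polynomials $Q(x,y)$ of degree at most $n$ in each variable. Write

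$$u\wedge v=u(x)v(y)-v(x)u(y),$$

and let $\lambda Q\in P_{n-1}$ be the coefficient of $x^n$ in $Q\in\mathcal A_n$.

For $1\le l\le n$, let $\mathcal K_{n,l}$ consist of the products

$$Q=G\cdot(u\wedge v),\qquad G=\sum_ag_a(x)g_a(y)\neq0, \tag{4.1}$$

where $g_a\in P_{n-l}$ and $u,v\in P_l$ are linearly independent. Both factors range over cones with compact base, so $\mathcal K_{n,l}$ is a closed cone in $\mathcal A_n\setminus\{0\}$. Call (4.1) *reduced* if $u,v$ are coprime and $l=\max(\deg u,\deg v)$. Any representation can be reduced by moving common factors into $G$ and lowering $l$. Put

$$\mathcal K_n=\bigcup_{l\le n}\mathcal K_{n,l},\qquad\mathcal K_n'=\bigcup_{l<n}\mathcal K_{n,l}.$$

Note that $\mathcal K_{n-1}\subset\mathcal K'_n$.

A linear map $F:\mathcal A_n\to\mathbb R^r$ has *length* $r$. It is *nonsingular* if it has no zero on $\mathcal K_n$, and *proper* if it has no zero on $\mathcal K_n'$. Both conditions are open.

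Let $M_n$ be the set of coprime pairs $w=(u,v)$ with $u$ monic of degree $n$, $v\in P_{n-1}$, $\|v\|=1$, and $\langle u,v\rangle=0$. This is a manifold of dimension $2n-2$. We identify $w$ with $Q=u\wedge v$. Then $\lambda Q=v$, and $Q\mapsto-Q$ is the free involution $(u,v)\mapsto(u,-v)$.

Every element of $\mathcal K_n\setminus\mathcal K_n'$ is a positive multiple of an element of $M_n$. For proper $F$, it follows that

$$Z(F)=\{Q\in M_n:F(Q)=0\}$$

is compact, and that $F$ is nonsingular exactly when $Z(F)$ is empty.

For pairs $w=(u,v)$ and $w'=(u',v')$, put $[w,w']=uv'-vu'$. If $w\in M_n$, coprimality shows that

$$P_{n-1}^2\longrightarrow P_{2n-1},\qquad w'\longmapsto[w,w'] \tag{4.2}$$

is injective, and hence an isomorphism.

A *$q$-moment map* is a map $Q\mapsto(\Lambda(x^{qi}Q))_{0\le i<r}$, where $\Lambda$ is a linear functional on $\mathbb R[x,y]$. A linear map is *$q$-admissible* if it is a limit of $q$-moment maps composed with elements of $GL_r(\mathbb R)$. We omit $q$ when $q=1$. Let $\kappa(n)$ be the least length of a nonsingular admissible map on $\mathcal A_n$, with $\kappa(0)=0$.

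**Proposition 4.1** (Realization). *We have $m_{\mathbb C}(n+1)\le2n+1+\kappa(n)$.*

*Proof.* By openness, there is a nonsingular moment map $F$ of length $r=\kappa(n)$, given by a functional $\Lambda$. Identify $\mathbb C^{n+1}$ with the complex polynomials of degree at most $n$. Identify a Hermitian matrix with $K(x,y)=\sum K_{ab}x^ay^b$. Thus $pp^*$ becomes $p(x)\bar p(y)$, where the bar conjugates coefficients. The coefficientwise imaginary part $\operatorname{Im}K$ lies in $\mathcal A_n$.

Put $m=2n+1+r$, choose distinct real numbers $t_1,\dots,t_m$, and define

$$\mathcal L(K)=\big((K(t_j,t_j))_{j\le2n+1},\ F(\operatorname{Im}K)\big).$$

We claim that $\mathcal L$ kills no nonzero $K$ of rank at most two. If $\mathcal L(K)=0$, then $K(t,t)$ vanishes identically, so $K$ is not semidefinite. Hence $K=p_1p_1^*-p_2p_2^*$ with $p_1\bar p_1=p_2\bar p_2$. Removing the greatest common divisor $g$ shows that, up to a phase, $p_1=gb$ and $p_2=g\bar b$. Write $b=u+iv$ and $g=g_1+ig_2$ with real polynomials. Then

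$$\operatorname{Im}K=2\big(g_1(x)g_1(y)+g_2(x)g_2(y)\big)\,(v\wedge u)\in\mathcal K_n.$$

This contradicts nonsingularity and proves the claim.

Put $c_j=\prod_{i\ne j}(t_j-t_i)^{-1}$, so that $\sum_jc_jh(t_j)=0$ whenever $\deg h\le m-2$. Extend $\Lambda$ complex-linearly. Since $m\ge n+r$, interpolation gives complex-linear forms $\beta_j$ with

$$\sum_jc_jh(t_j)\overline{\beta_j(p)}=-\tfrac i2\Lambda\big(h(x)\bar p(y)\big)\qquad(\deg h<n+r,\ \deg p\le n).$$

Set $\ell_j(p)=p(t_j)+\varepsilon\beta_j(p)$. For $0\le a<r$ we obtain

$$\varepsilon^{-1}\sum_jc_jt_j^a|\ell_j(p)|^2=\Lambda\big(x^a\operatorname{Im}(pp^*)\big)+O(\varepsilon).$$

Also $|\ell_j(p)|^2\to|p(t_j)|^2$. Thus $\mathcal L$ is a limit of maps whose coordinates are linear combinations of the $m$ intensities $|\ell_j|^2$. The Hermitian matrices of norm one and rank at most two form a compact set. For small $\varepsilon$, these maps therefore kill none of them, and Lemma 2.1 applies. $\square$

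We next construct admissible maps. Write $p=p_e(t^2)+t\,p_o(t^2)$. Define a linear operator $D$ on $\mathbb R[x,y]$, and a linear map $S:\mathcal A_n\to P_{n-1}$, by

$$D\big(p(x)p'(y)\big)=p_e(x)p'_e(y)+p_o(x)p'_o(y),\qquad Q(-t,t)=2t\,(SQ)(t^2).$$

Then $D(x^2R)=xDR$ and $D\mathcal A_n\subset\mathcal A_{\lfloor n/2\rfloor}$. For $w=(u,v)$ we have $S(u\wedge v)=[w_e,w_o]$.

Call $\Omega\in P_{n-1}$ *split* if it has degree $n-1$ and distinct negative roots. Split polynomials form a nonempty open set. Let $S_\Omega Q$ be the list of values of $SQ$ at the roots of $\Omega$. Thus $S_\Omega Q=0$ means that $SQ\in\mathbb R\Omega$.

**Lemma 4.2** (Halving). *Let $Q\in\mathcal K_n$ have the reduced representation (4.1). Suppose that $SQ=0$, or that $l<n$ and $S_\Omega Q=0$ for a split $\Omega$. Then $u$ and $v$ are even, and*

$$DQ=(DG)\cdot(u_e\wedge v_e)\in\mathcal K_{\lfloor n/2\rfloor,\,l/2}$$

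*is again a reduced representation.*

*Proof.* We have $SQ=\Gamma\cdot S(u\wedge v)$, where $\Gamma(t^2)=G(-t,t)$. The two factors have degrees at most $n-l$ and $l-1$. Since $\Gamma(-y^2)=\sum_a|g_a(iy)|^2$, the polynomial $\Gamma$ is nonzero and its negative roots have even multiplicity.

If $S(u\wedge v)\ne0$, then $SQ$ is nonzero and has at most $l-1+(n-l)/2$ distinct negative roots. This is less than $n-1$ when $l<n$. So either hypothesis gives $u(-t)v(t)=v(-t)u(t)$. By coprimality, $u$ and $v$ are both even or both odd, and they cannot both vanish at zero. The formula for $DQ$ follows. Finally, $DG$ has the form in (4.1), with the polynomials $(g_a)_e$ and $(g_a)_o$. $\square$

**Lemma 4.3** (Admissibility rules).

(a) *If $F$ is admissible on $\mathcal A_n$ and $\beta\in P_{n-1}^*$, then $(F,\beta\circ\lambda)$ is admissible.*

(b) *Let $\Delta$ be a linear operator on $\mathbb R[x,y]$ with $\Delta(x^qR)=x\Delta R$ and $\Delta\mathcal A_n\subset\mathcal A_{n'}$. If $F$ is admissible on $\mathcal A_{n'}$, then $F\circ\Delta$ is $q$-admissible on $\mathcal A_n$.*

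(c) *Let $q=2^j$, and let $F$ be $2q$-admissible of length $r$. If $s\ge r$ and $\tau_1,\dots,\tau_s$ are distinct negative numbers, then*

$$Q\longmapsto\big(F(Q),\ (SD^jQ)(\tau_1),\dots,(SD^jQ)(\tau_s)\big)$$

*is $q$-admissible.*

*Proof.* In each part we may assume that $F$ is a moment map of the stated kind, of length $r$, with functional $\Lambda$.

For (a), extend $\beta$ to $\mathbb R[y]$, and let $\Lambda_0(R)$ be its value on the coefficient of $x^{n+r}$ in $R$. Replacing $\Lambda$ by $\Lambda+\varepsilon^{-1}\Lambda_0$ leaves the first $r$ moments unchanged. The next moment, multiplied by $\varepsilon$, tends to $\beta(\lambda Q)$.

For (b), use the functional $\Lambda\circ\Delta$.

For (c), put $H(t)=(1+t)^{s-r}$ and $z_a=i\sqrt{-\tau_a}$. Choose a functional $\Lambda_1$ with $\Lambda_1(x^qH(x^q)R)=\Lambda(R)$ for all $R$, and put

$$\Lambda_0(R)=\sum_a\operatorname{Im}\frac{(D^jR)(z_a,-z_a)}{H(z_a)}.$$

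For $\psi\in P_{r+s-1}$ and antisymmetric $Q$,

$$\Lambda_0(\psi(x^q)Q)=-2\sum_a|z_a|\,\operatorname{Re}\frac{\psi(z_a)}{H(z_a)}\ (SD^jQ)(\tau_a).$$

Suppose all $s$ real parts vanish. Then $\psi(t)H(-t)+\psi(-t)H(t)$ has the $2s$ roots $\pm z_a$ and degree below $2s$, so it is zero. Hence $\psi/H$ is an odd polynomial of degree below $2r$. The map $\psi\mapsto(\operatorname{Re}(\psi/H)(z_a))_a$ thus has the $r$ polynomials $t^{2i+1}H$, $0\le i<r$, as a basis of its kernel. It is therefore onto $\mathbb R^s$.

Choose preimages $\psi_a$ of the standard basis vectors. Apply $\psi\mapsto(\Lambda_0+\varepsilon\Lambda_1)(\psi(x^q)Q)$ to the basis consisting of the $\psi_a$ and the $\varepsilon^{-1}t^{2i+1}H$. As $\varepsilon\to0$, the values tend to nonzero constant multiples of $(SD^jQ)(\tau_a)$, together with the coordinates of $F(Q)$. $\square$

Suppose $F$ is nonsingular and admissible on $\mathcal A_{\lfloor n/2\rfloor}$, of length at most $n$. Lemmas 4.2 and 4.3 show that $(F\circ D,S)$ is nonsingular and admissible on $\mathcal A_n$. By induction,

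$$\kappa(n)\le n+\kappa(\lfloor n/2\rfloor),\qquad\kappa(n)\le2n-\alpha(n). \tag{4.3}$$

This saving of one per binary one corresponds to Milgram's count, and it is only our starting point.

Similarly, let $F$ be proper and admissible on $\mathcal A_n$, of length at most $2n-1$, and let $\Omega\in P_{2n-1}$ be split. Then $(F\circ D,S_\Omega)$ is proper and admissible on $\mathcal A_{2n}$. Start from (4.3) and pad with zero coordinates using rule (a). Iterating gives

$$\text{a proper admissible map of length }2n-1-k\text{ on }\mathcal A_n,\text{ whenever }2^k\mid n. \tag{4.4}$$

Finally, we record the local effect of repeated halving. Let $q=2^k$. In the expansion $p=\sum_{0\le\rho<q}t^\rho p_\rho(t^q)$, call $p_\rho$ the *$\rho$th component of $p$ modulo $q$*. Substituting $t^q$ for $t$ defines a closed equivariant embedding $\iota:M_n\to M_{qn}$. We use the same letter for every $q$. Put $\mathbf SQ=(SD^jQ)_{0\le j<k}$.

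**Lemma 4.4.** *The zero set of $\mathbf S$ in $M_{qn}$ is $\iota M_n$. For $Q=w\in M_{qn}$, let $w_\rho$ be the components of $w$ modulo $q$, and let $w'=(w_\rho)_{\rho\ge1}$. Then*

$$SD^jQ=\sum_{0\le b<q/2^{j+1}}t^b\,[w_0,w_{2^j(2b+1)}]\big(t^{q/2^{j+1}}\big)+O(\|w'\|^2). \tag{4.5}$$

*For $w_0\in M_n$, the part of $\mathbf S$ that is linear in $w'$ is an isomorphism onto $\bigoplus_{j<k}P_{qn/2^j-1}$.*

*Proof.* The first statement follows by applying Lemma 4.2 repeatedly. The polynomial $D^j(u\wedge v)$ is the sum of the wedges of corresponding components modulo $2^j$. All summands but the zeroth are quadratic in $w'$. Applying $S$ to the zeroth gives (4.5). Each index $1\le\rho<q$ occurs exactly once in (4.5), so the last statement follows from (4.2). $\square$

In particular, $\mathbf S$ is transverse to zero on $M_{qn}$. Moreover, suppose that $Q_\varepsilon\to\iota Q_0$ and that $\varepsilon^{-1}\mathbf SQ_\varepsilon$ converges. Then $w'=O(\varepsilon)$, and $\varepsilon^{-1}w'$ converges to the solution of the linear system (4.5) at $Q_0$.

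## 5 The bordism class of the zero set

Let $C=\mathbb Z/2$, and let $\sigma$ be its sign representation. For a free $C$-space $X$, let $\mathfrak B_N(X)$ be the bordism group of closed free $C$-manifolds $Z$ of dimension $N-1$, equipped with an equivariant map to $X$ and an equivariant stable isomorphism $TZ\oplus\mathbb R\cong N\sigma$. By the Pontryagin–Thom construction,

$$\mathfrak B_N(X)=\pi^C_{N\sigma-1}(X_+)=\pi_{-1}\big((X/C)^{-N\sigma}\big).$$

The last space is the Thom spectrum of $-N$ times the associated line bundle. The unit sphere $S(N\sigma)$ defines a class $s_N\in\mathfrak B_N(S^\infty)$. Taking the zero set of a transverse equivariant map to $\sigma$ defines a homomorphism $a:\mathfrak B_{N+1}(X)\to\mathfrak B_N(X)$, and $as_{N+1}=s_N$.

The Bredon–Landweber theorem states that, for $N\ge1$, the fixed-point degrees of stable $C$-maps $S^{N\sigma}\to S^0$ form the group $2^{\varphi(N)}\mathbb Z$. See [3], [13, Theorem 2.2], and [7, Corollary 1.2]. In the isotropy separation sequence

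$$\pi^C_{N\sigma}(S^0)\longrightarrow\mathbb Z\longrightarrow\mathfrak B_N(S^\infty),$$

the first map is the fixed-point degree and the second sends $1$ to $s_N$. Hence

$$2^{\varphi(N)}s_N=0. \tag{5.1}$$

The defining equations of $M_n$ give $TM_n\oplus\sigma\oplus\mathbb R\cong\mathbb R^n\oplus n\sigma$. Let $C$ act on the pairs in (4.2) by $(u',v')\mapsto(-u',v')$. Then (4.2) is an equivariant bundle isomorphism $n\sigma\oplus\mathbb R^n\cong\mathbb R^{2n}$ over $M_n$. Together these give a stable isomorphism $TM_n\oplus\mathbb R\cong(2n-1)\sigma$.

A proper map $F$ of length $2n-1-N$ therefore has a class

$$z(F)\in\mathfrak B_N(M_n),$$

represented by the zero set of a transverse, compactly supported equivariant perturbation. This class is constant along paths of proper maps.

We also use the completeness of this invariant in the metastable range; see [12, §3] or [5, Part II, §4]. Consider a section with compact zero set of a rank-$r$ vector bundle over a manifold of dimension less than $2r-2$. If the normal bordism class of its zero set vanishes, the section can be made nowhere zero by changing it on a compact set. Applied on $M_n/C$ with $n\ge N+3$, this gives:

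$$z(F)=0\ \Longrightarrow\ F\text{ agrees outside a compact set with a continuous odd map }M_n\to\mathbb R^{2n-1-N}\setminus\{0\}. \tag{5.2}$$

**Lemma 5.1** (Factorization count). *Let $n$ be even and $N\ge1$. Let $F$ be proper of length $2n-1-N$ and transverse to zero on $M_n$. Then the image of $z(F)$ in $\mathfrak B_N(S^\infty)$ is $\pm\mu(n)s_N$.*

*Proof.* Choose a monic real polynomial $\Theta$ of degree $2n-1$ with distinct roots, exactly one of them real. Consider tuples $(u,v,u',v',c)$ with $u$ monic of degree $n$, with $v,u',v'\in P_{n-1}$, and with $c\ge0$. Let $C$ change the signs of $v$ and $u'$. Let $W$ be the solution set of

$$\begin{aligned}uv'-vu'&=c\Theta,&F(u\wedge v+u'\wedge v')&=0,\\ \|v\|^2+\|v'\|^2&=1,&\langle u,v\rangle+\langle u',v'\rangle&=0.\end{aligned} \tag{5.3}$$

The equations on the left take values in trivial representations, and those on the right in copies of $\sigma$.

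We use one observation twice. Suppose $(u,u')$ and $(v,v')$ are linearly independent over $\mathbb R$ and $uv'=vu'$. Then $(u,u')=\tilde u\,(g,g')$ and $(v,v')=\tilde v\,(g,g')$, with $\tilde u,\tilde v$ coprime and independent. So $u\wedge v+u'\wedge v'$ has the form (4.1).

*Compactness.* The number $c$ is the coefficient of $t^{n-1}$ in $v'$, so it is bounded. If $(u,u')$ were unbounded on $W$, its normalizations would accumulate at a unit vector in $P_{n-1}^2$. This vector is orthogonal to the limit of $(v,v')$ and satisfies the first row of (5.3) with $c=0$. The observation then gives a zero of $F$ in $\mathcal K_{n-1}$, contrary to properness. Thus $W$ is compact.

*The boundary.* At $c=0$, the observation and properness force $g,g'$ to be constant and $\max(\deg\tilde u,\deg\tilde v)=n$. Since $u'$ and $v'$ have degree below $n$, we get $g'=0$. So the boundary is $Z(F)$, with $u'=v'=0$. There the derivative of the first equation in $(u',v')$ is (4.2). The system is thus transverse along the boundary, and it induces the framing that defines $z(F)$.

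*Fixed points.* A fixed point has $v=u'=0$ and $uv'=c\Theta$ with $c>0$. Such points correspond to the real monic factorizations $\Theta=u\tilde v$ with $\deg u=n$. Since $n$ is even, $u$ is a product of $n/2$ of the $n-1$ quadratic factors of $\Theta$. There are $\mu(n)$ choices.

On the fixed subspace, the Jacobian of (5.3) at such a point has the sign of the Jacobian of polynomial multiplication, up to a universal sign. The latter Jacobian is, again up to a universal sign, the resultant $\prod_{u(z)=0}\tilde v(z)$. This product is positive, because the roots of $u$ occur in nonreal conjugate pairs. Hence the fixed points are nondegenerate on the fixed subspace and all have the same sign.

At a fixed point, the remaining part of the derivative is a linear map $2n\sigma\to(2n-N)\sigma$. A small local equivariant perturbation makes it surjective. A further perturbation on the free part, away from the boundary, makes the whole system transverse. We obtain a compact $C$-manifold with stable tangent bundle $N\sigma$, boundary $Z(F)$, and $\mu(n)$ isolated fixed points.

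Remove small balls about the fixed points. The framing on each ball is determined by two signs, one on the trivial summands and one on the sign summands. The second can be changed by reflecting the ball. Each boundary sphere therefore represents $\pm s_N$, with the common sign found above. $\square$

To pass from $S^\infty$ back to $M_n$, we let $n$ double repeatedly. The next proof adds rational functions with disjoint poles, a device familiar from Segal's work [17].

**Lemma 5.2** (Acyclicity). *The mapping telescope $M_\infty$ of $M_n\xrightarrow{\iota}M_{2n}\xrightarrow{\iota}M_{4n}\to\cdots$ has the mod 2 homology of a point.*

*Proof.* Let $R_n(\mathbb F)$ be the space of rational functions over $\mathbb F$ of degree exactly $n$ that vanish at infinity. Then $(u,v)\mapsto v/u$ is a homotopy equivalence $M_n\to R_n(\mathbb R)$, under which $\iota$ becomes $f\mapsto f(t^q)$. Let $\xi\in\widetilde H_i(R_n(\mathbb R);\mathbb F_2)$. We show that $\iota_*\xi=0$ when $q=2h$ and $h>i$ is a power of two. Since $n$ is arbitrary, this suffices.

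The class $\xi$ is carried by a compact set $K$. The poles of all members of $K$ lie in some disc $|z|<\rho$. Let $U\subset R_n(\mathbb C)$ be the set of functions with all poles in this disc. It is connected, being the complement of the resultant hypersurface in a connected complex manifold.

Choose distinct points $z_1,\dots,z_h$ in the upper half-plane, and put

$$p=L\prod_j(t-z_j)(t-\bar z_j)$$

with $L>0$ large. The map $\iota$ is homotopic to $f\mapsto f\circ p$, by interpolating linearly between $t^q$ and $p$. For $f\in K$, the function $f\circ p$ has $n$ poles near each root of $p$. Its polar part near $z_j$ is $f_j(p'(z_j)(t-z_j))$ with $f_j\in U$. By the Cauchy integral formula, $f_j\to f$ uniformly on $K$ as $L\to\infty$.

Deform each $f_j$ to $f$, and move each $p'(z_j)$ through numbers of large modulus to one large number $B>0$. This shows that $\iota|_K$ is homotopic to the diagonal $K\to U^h$ followed by

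$$\pi(f_1,\dots,f_h)=\sum_j\Big(f_j\big(B(t-z_j)\big)+\bar f_j\big(B(t-\bar z_j)\big)\Big).$$

For large $B$, moving the $z_j$ in the upper half-plane shows that permuting the arguments does not change the homotopy class of $\pi$.

If $i=0$, connectedness of $U$ gives $\iota_*\xi=0$. Let $0<i<h$. The diagonal image of $\xi$ in $H_*(U;\mathbb F_2)^{\otimes h}$ is symmetric. In a homogeneous basis it is a sum of full permutation orbits of basic tensors, and $\pi_*$ is constant on each orbit. The size of an orbit is a multinomial coefficient of the power of two $h$. It is even unless all $h$ factors coincide, which would force $h\mid i$. Thus $\iota_*\xi=0$. $\square$

**Proposition 5.3.** *Let $N\ge2$ and $\varphi(N)\le\alpha(n_0)-1$. For some $n_1=2^kn_0$ there is a proper admissible map $F$ on $\mathcal A_{n_1}$, of length $r=2n_1-1-N$, with the following properties.*

(i) *$F$ maps $\mathcal A_{n_1-1}$ onto $\mathbb R^r$.*

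(ii) *Outside a compact set, $F$ agrees with a continuous odd map $M_{n_1}\to\mathbb R^r\setminus\{0\}$.*

*Proof.* Put $n=2^{N+1}n_0$. By (4.4) and openness, there is a proper moment map $F^-$ on $\mathcal A_n$ of length $2n-2-N$. For $Q\ne0$, the polynomials $x^iQ$ are linearly independent. By parametric transversality, a generic small change of the functional therefore makes $F^-$ transverse to zero on $M_n$. Let $Z=Z(F^-)$, a closed manifold.

On $\mathcal A_{2^kn}$ put

$$F_k^-=(F^-\circ D^k,\ \mathbf S),\qquad F_k=(F_k^-,0).$$

These maps are proper and admissible, and $F_k$ has length $2^{k+1}n-1-N$. By Lemma 4.4, $F_k^-$ is transverse to zero with zero set $\iota Z$. Hence $z(F_k^-)=\iota_*\zeta_k$ for some $\zeta_k\in\mathfrak B_{N+1}(Z)$, and

$$z(F_k)=\iota_*(a\zeta_k).$$

By Lemma 5.1, the image of $a\zeta_k$ in $\mathfrak B_N(S^\infty)$ is $\pm\mu(2^kn)s_N$. This vanishes by (5.1), since $\alpha(2^kn)=\alpha(n_0)$.

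The homomorphism $a$ is multiplication by the stable cohomotopy Euler class of a real line bundle over $Z/C$. That class pulls back to zero on the double cover, so by the transfer it vanishes after inverting two. Since $\mathfrak B_N(Z)$ is finitely generated, all the $a\zeta_k$ lie in its finite two-primary torsion subgroup.

We claim that the kernel of $\mathfrak B_N(M_\infty)\to\mathfrak B_N(S^\infty)$ has no two-torsion. By Lemma 5.2, the corresponding map of Thom spectra is an isomorphism in mod 2 homology. The homotopy groups of its fiber are therefore $\mathbb Z[1/2]$-modules. The kernel is a quotient of such a module by the image of $\pi_0((\mathbb{RP}^\infty)^{-N\sigma})$. The latter group is finite, because this spectrum has finite type and no rational homology in degree zero. A finite subgroup of a $\mathbb Z[1/2]$-module is a submodule, and the claim follows.

Thus each of the finitely many distinct elements $a\zeta_k$ vanishes in

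$$\mathfrak B_N(M_\infty)=\varinjlim_j\mathfrak B_N(M_{2^jn}).$$

They all vanish at one finite stage. Hence $z(F_k)=0$ for large $k$. Fix such a $k$ and put $n_1=2^kn$.

To arrange (i), let $\Lambda(R)$ be the coefficient of $t^{2n_1-3}$ in $R(t,2t)$. The map $Q\mapsto Q(t,2t)$ sends $\mathcal A_{n_1-1}$ onto the span of $t,\dots,t^{2n_1-3}$. Since $r\le2n_1-3$, the moment map of $\Lambda$ of length $r$ satisfies (i). Hence so does a generic moment map. We can therefore choose an admissible $F$ satisfying (i) in a convex neighborhood of $F_k$ consisting of proper maps. Then $z(F)=0$, and (5.2) gives (ii). $\square$

## 6 From a homotopy to linear equations

The map in Proposition 5.3(ii) is nonlinear. We remove the nonlinearity in two steps. Each step doubles $n$ several times, and together they preserve the difference between $2n$ and the number of equations. The first step confines the nonlinearity to equations on the compact zero set of a proper map.

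**Proposition 6.1.** *Let $F$ be proper and admissible on $\mathcal A_n$, of length $r\le2n-1$, with $F(\mathcal A_{n-1})=\mathbb R^r$. Suppose that $F$ agrees outside a compact set with a continuous odd map $F_1:M_n\to\mathbb R^r\setminus\{0\}$. Put $k=2n^2$ and $q=2^k$. Then there are a proper admissible map $F'$ on $\mathcal A_{qn}$, of length $r+2(q-1)n-k$, and a continuous odd map $Y:Z(F')\to\mathbb R^k\setminus\{0\}$.*

*Proof.* Partition $\{0,\dots,k-1\}$ into sets $J_1,\dots,J_n$ of size $2n$. For each $j$, choose a split $\Omega_j\in P_{qn/2^j-1}$, and let $\omega_j\in P_{2n-1}$ be its zeroth component modulo $q/2^{j+1}$. Each $\omega_j$ can be varied in an open set. We may thus arrange that $(\omega_j)_{j\in J_i}$ is a basis of $P_{2n-1}$ for every $i$.

Using components modulo $q$, put $\theta_i(p)=\sum_{j\in J_i}p_{2^j}$. For $\varepsilon>0$ define

$$\Delta_\varepsilon=D^k+\varepsilon^{-2}\sum_{i=1}^n\theta_i\otimes\theta_i,\qquad F'_\varepsilon=\big(F\circ\Delta_\varepsilon,\ (S_{\Omega_j}D^j)_{0\le j<k}\big).$$

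The map $F'_\varepsilon$ has the required length. It is admissible by rule (b), followed by rule (c) for $j=k-1,\dots,0$. At step $j$ we add $qn/2^j-1$ coordinates, and the length so far does not exceed this number.

It is also proper. Suppose it kills a reduced product (4.1) with $l<qn$. Applying Lemma 4.2 repeatedly shows that $u,v\in\mathbb R[t^q]$. Then $\Delta_\varepsilon Q=(\Delta_\varepsilon G)(u_0\wedge v_0)$ lies in $\mathcal K'_n$, where $F$ has no zero.

We now construct $Y$. Applying a linear right inverse of $F|_{\mathcal A_{n-1}}$ gives a continuous, odd, compactly supported map $T:M_n\to\mathcal A_{n-1}$ with

$$F_1(Q)=F\big(Q+T(Q)\big).$$

Write $T=\sum_{i=1}^nt^{i-1}\wedge\eta_i$, with $\eta_i\in P_{n-1}$ depending linearly on $T$. Choose a continuous, even, compactly supported function $\chi$ on $M_n$ that equals one on the support of $T$. Put $\delta_i=(\chi t^{i-1},\eta_i)$. The wedges of these $n$ pairs sum to $T$.

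Define $\gamma:M_n\to\mathbb R^k$ by

$$\sum_{j\in J_i}\gamma_j(w)\,\omega_j=[w,\delta_i(w)]\qquad(1\le i\le n). \tag{6.1}$$

This map is continuous, odd, and compactly supported. If $\gamma(w)=0$, then every $\delta_i(w)$ vanishes by (4.2), so $T(w)=0$. By Tietze's theorem, antisymmetrization, and a cutoff, there is a continuous, odd, compactly supported $\hat\gamma$ on $M_{qn}$ with $\hat\gamma\circ\iota=\gamma$.

On $Z(F'_\varepsilon)$ we have $SD^jQ=c_j(Q)\Omega_j$ for continuous odd functions $c_j$. Put

$$Y_\varepsilon=(c_j)_j-\varepsilon\hat\gamma.$$

Suppose that $Y_\varepsilon$ has a zero $Q_\varepsilon$ for a sequence $\varepsilon\to0$.

If $\hat\gamma(Q_\varepsilon)=0$, then $\mathbf SQ_\varepsilon=0$, so $Q_\varepsilon=\iota Q_0$ with $\gamma(Q_0)=0$. This gives $F_1(Q_0)=F(Q_0)=F(\Delta_\varepsilon Q_\varepsilon)=0$, which is impossible.

Hence all $Q_\varepsilon$ lie in the compact support of $\hat\gamma$. Along a subsequence, $Q_\varepsilon\to\iota Q_0$ and $\varepsilon^{-1}SD^jQ_\varepsilon\to\gamma_j(Q_0)\Omega_j$. Let $w_\rho$ be the components of $Q_\varepsilon$, and let $w$ be the pair representing $Q_0$. By Lemma 4.4, $\varepsilon^{-1}w_{2^j}$ converges to a pair $\dot w_j$ with

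$$[w,\dot w_j]=\gamma_j(Q_0)\,\omega_j.$$

Now (6.1) and (4.2) give $\sum_{j\in J_i}\dot w_j=\delta_i(Q_0)$. Therefore $\Delta_\varepsilon Q_\varepsilon\to Q_0+T(Q_0)$, and again $F_1(Q_0)=0$.

So $F'=F'_\varepsilon$ and $Y=Y_\varepsilon$ work for small $\varepsilon$. $\square$

The second step approximates continuous odd functions on such a zero set by linear forms. Each doubling performs one multiplication.

**Proposition 6.2.** *Let $F$ be proper and admissible on $\mathcal A_n$, of length $r\le2n-1$. Suppose there is a continuous odd map $Y:Z(F)\to\mathbb R^s\setminus\{0\}$. Then for some power of two $q$,*

$$\kappa(qn)\le r+s+2(q-1)n.$$

*Proof.* Put $Z=Z(F)$. Call a finite list $(h_i)$ of continuous functions on $Z$ *attainable at scale $q$* if, for every $\eta>0$, there are

- a proper admissible map $\hat F$ on $\mathcal A_{qn}$ of length $r+2(q-1)n$, and
- functionals $\beta_i\in P_{qn-1}^*$,

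such that each $Q\in Z(\hat F)$ has some $Q_0\in Z$ with

$$\|Q-\iota Q_0\|<\eta,\qquad|\beta_i(\lambda Q)-h_i(Q_0)|<\eta\quad\text{for all }i.$$

The coefficients of $v=\lambda Q$ are attainable at scale one. Linear combinations may always be appended to an attainable list.

For $w\in M_n$ and $\omega\in P_{2n-1}$, let $(u_\omega,v_\omega)\in P_{n-1}^2$ be the solution of $[w,(u_\omega,v_\omega)]=\omega$. Then $v_\omega$ is linear in $\omega$, and it is a continuous even function of $w$.

*Multiplication step.* Let a list containing $h$ be attainable at scale $q$. Let $\Omega\in P_{2qn-1}$ be split, with zeroth component $\omega$ modulo $q$. We claim that the list, enlarged by the coefficients of $h\,v_\omega$, is attainable at scale $2q$.

Take $\hat F$ and $\beta_i$ for a small tolerance, and let $\beta$ be the functional belonging to $h$. For $Q\in\mathcal A_{2qn}$, the coefficients of degree $2qn-1$ in $SQ$ and in $\lambda Q$ are equal. Let $c(Q)$ be this coefficient divided by the leading coefficient of $\Omega$. Define

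$$F_\varepsilon(Q)=\Big(\hat F(DQ),\ S_\Omega Q,\ c(Q)-\varepsilon\beta\big((\lambda Q)_e\big)\Big).$$

The first two entries form a proper admissible map, and the last is a linear function of $\lambda Q$. So $F_\varepsilon$ is proper and admissible, of length $r+2(2q-1)n$. Its zeros $w=(u,v)\in M_{2qn}$ lie in a compact set independent of $\varepsilon$, and they satisfy

$$[w_e,w_o]=\varepsilon\,\beta(v_e)\,\Omega.$$

As $\varepsilon\to0$, every sequence of zeros has a subsequence converging to $\iota Q_1$ with $Q_1\in Z(\hat F)$. Along it, (4.2) gives

$$v_e\to\lambda Q_1,\qquad\varepsilon^{-1}v_o\to\beta(\lambda Q_1)\,v_\Omega(Q_1).$$

The point $Q_1$ is close to some $\iota Q_0$ with $Q_0\in Z$, and $\beta(\lambda Q_1)$ is close to $h(Q_0)$. The function $v_\Omega$ is uniformly continuous near the compact set $\iota Z$. The zeroth component of $v_\Omega(\iota Q_0)$ modulo $q$ is $v_\omega(Q_0)$.

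We may therefore use the forms $\beta_i(v_e)$ for the old list, and the coefficients of the zeroth component of $\varepsilon^{-1}v_o$ for the new entries. Choosing first the tolerance and then $\varepsilon$ small proves the claim.

At each scale, $\omega$ can be chosen in a nonempty open subset of $P_{2n-1}$. After $2n$ steps with linearly independent choices, we can append the coefficients of $h\,v_\omega$ for any $\omega$.

Let $\mathcal R$ be the unital algebra of functions on $Z$ generated by the coefficients of all $v_\omega$. Let $v^{(0)},\dots,v^{(n-1)}$ be the coefficients of $v$. By induction, every finite list in $\sum_iv^{(i)}\mathcal R$ is attainable at some scale.

*Density.* The algebra $\mathcal R$ separates the points of $Z/C$. Indeed, the linear map $\omega\mapsto v_\omega$ has kernel $vP_{n-1}$, which determines the unit vector $v$ up to sign. It also sends $up$ to $p$ for every $p\in P_{n-1}$. If $(u_1,\pm v)$ gives the same map, then $(u-u_1)P_{n-1}\subset vP_{n-1}$. Hence $u-u_1\in\mathbb Rv$, and orthogonality gives $u=u_1$.

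By the Stone–Weierstrass theorem, $\mathcal R$ is dense in the even continuous functions on $Z$. Since $\|v\|=1$, we have

$$Y=\sum_iv^{(i)}\cdot\big(v^{(i)}Y\big),$$

and each $v^{(i)}Y$ is even. So the coordinates of $Y$ are uniformly approximated by an attainable list.

As $Z$ is compact, $Y$ is bounded away from zero. We obtain $\hat F$ and $\beta_1,\dots,\beta_s$ such that the forms $\beta_i\circ\lambda$ have no common zero on $Z(\hat F)$. The map $(\hat F,\beta_1\circ\lambda,\dots,\beta_s\circ\lambda)$ is nonsingular, and it is admissible by rule (a). $\square$

*Proof of Theorem 1.1.* Put $n=2^kn_0$ and $N=N_\alpha$. We first show that

$$\kappa(n)\le2n-1-N_\alpha\qquad\text{for all large }k. \tag{6.2}$$

If $\alpha=2$, then $N=1$ and this is (4.3). Otherwise $N\ge2$. Apply Propositions 5.3, 6.1, and 6.2 in turn. The coordinates omitted in Proposition 6.1 are exactly as many as those added for $Y$ in Proposition 6.2. This gives (6.2) for one value of $k$, and the recursion in (4.3) gives it for all larger values.

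Proposition 4.1 now yields $m_{\mathbb C}(n+1)\le4n-N_\alpha$. If fewer vectors sufficed, padding with zero vectors would give a phase-retrieving family of size $4n-(N_\alpha+1)$. For large $k$, Proposition 3.1 would then give $\varphi(N_\alpha+1)\le\alpha-1$, contrary to the definition of $N_\alpha$. This proves (2.1). $\square$

*Proof of Corollary 1.2.* Choose $n_0$ with $\alpha=\alpha(n_0)\ge\max(2,c+1)$, and fix $n_*=2^kn_0$ satisfying (6.2). Let $n=2^in_*+n'$ with $0\le n'<2^i$. The recursion in (4.3) gives

$$\kappa(n)\le2n-1-N_\alpha-\alpha(n').$$

Since $\alpha(n)=\alpha+\alpha(n')$ and $N_\alpha\ge2\alpha-5$, Proposition 4.1 gives

$$m_{\mathbb C}(d)\le4d-\alpha(d-1)-(\alpha-1)\qquad(d=n+1).$$

These $n$ fill the intervals $[2^in_*,2^i(n_*+1))$ for $i\ge0$, whose union has positive lower density. $\square$

## 7 Application to rank-one POVMs

A rank-one POVM on $\mathbb C^d$ is a family of operators $b_jb_j^*$ with sum $I$. It is informationally complete for pure states if the numbers $|b_j^*x|^2$ determine every unit vector $x$ up to phase.

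**Corollary 7.1.** *Let $\alpha(n_0)\ge2$ and $d=2^kn_0+1$, with $k$ sufficiently large in terms of $n_0$. The least number of outcomes of a rank-one POVM on $\mathbb C^d$ that is informationally complete for pure states is the number given in Theorem 1.1.*

*Proof.* The intensities of a POVM sum to $\|x\|^2$. Informational completeness for pure states is therefore equivalent to phase retrieval by the vectors $b_j$. Conversely, the normalization of Section 3 turns any phase-retrieving family into such a POVM of the same size. $\square$

## Research-process disclosure

This paper was written by an AI system and has not been refereed. No step relies on machine computation. Beyond textbook material, the proofs use four cited results: the kernel criterion, Mayer's integrality theorem, the Bredon–Landweber theorem, and the completeness of the normal bordism obstruction in the metastable range.
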